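# CONFIDENCE BOUNDS FOR THE WORST-CASE FAVORABLE CVaR: A SHORT PROOF WITHOUT QUANTILE ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The favorable conditional value-at-risk (FCVaR) averages the best outcomes of a recourse function and ignores the rest, which may be infinite. Jiang and Xie proved that minimizing its worst case over a type-∞ Wasserstein ball estimates the true optimal value at the rate $N^{-1/2}$, up to a logarithmic factor. Their argument locates the empirical quantile of each decision and then tracks the resulting error. We give a short proof in which no empirical quantile appears. FCVaR is bounded below by any threshold and above by any sufficiently heavy weight, and both can be chosen before the data are seen. Only ordinary sample means remain to be estimated. The proof yields explicit constants and a dimension-free upper bound.

**Key words.** Distributionally Favorable Optimization; Conditional Value-at-Risk; Confidence Bounds

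## 1 Introduction.

When some scenarios of a stochastic program have huge or infinite recourse cost, one may optimize over the best fraction $\alpha:=1-\varepsilon\in(0,1)$ of the scenarios instead. With $(t)_-:=\min\{t,0\}$, the corresponding measure of a random cost $Z$ is

$$\mathbb P\text{-FCVaR}_{\alpha}(Z):=\sup_{\beta\in\mathbb R}\Big\{\beta+\frac1\alpha\mathbb E_{\mathbb P}\big[(Z-\beta)_-\big]\Big\}.\tag{1.1}$$

Let $\mathcal X\subseteq[-R,R]^n$ be a nonempty compact set of decisions and $\mathcal U\subseteq\mathbb R^m$ the support. The recourse function $Q:\mathcal X\times\mathcal U\to\mathbb R\cup\{+\infty\}$ includes the first-stage cost, is measurable in its second argument, and is bounded below. Let $\widehat{\mathbb P}$ be the empirical distribution of $N$ i.i.d. samples from the true distribution $\mathbb P^T$.

The type-∞ Wasserstein ball $\mathcal P^W_\infty$ of radius $\theta$ consists of the laws of those $\mathcal U$-valued $\tilde{\boldsymbol\zeta}$ that can be coupled with $\tilde{\boldsymbol\xi}\sim\widehat{\mathbb P}$ so that $\|\tilde{\boldsymbol\zeta}-\tilde{\boldsymbol\xi}\|_p\le\theta$ almost surely. (This agrees with the usual definition because optimal couplings exist [3].) The values to be compared are

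$$v^T:=\inf_{\boldsymbol x\in\mathcal X}\mathbb P^T\text{-FCVaR}_\alpha[Q(\boldsymbol x,\cdot)],\qquad v_W^*:=\inf_{\boldsymbol x\in\mathcal X}\ \sup_{\mathbb P\in\mathcal P^W_\infty}\mathbb P\text{-FCVaR}_\alpha[Q(\boldsymbol x,\cdot)].$$

Let $F_{\boldsymbol x}$ be the distribution function of $Q(\boldsymbol x,\cdot)$ under $\mathbb P^T$, and let $\beta^*(\boldsymbol x):=\min\{s:F_{\boldsymbol x}(s)\ge\alpha\}$ be its quantile, taken to be finite as in [6]. Put $Y_{\boldsymbol x}:=(Q(\boldsymbol x,\cdot)-\beta^*(\boldsymbol x))_-$.

**Assumption 1** (assumption 2 in [6]). *There are positive constants $\sigma,L,\ell,\Delta_1,\Delta_2$ such that, for every $\boldsymbol x\in\mathcal X$:*

*(i) $\mathbb E_{\mathbb P^T}\big[\exp\big((Y_{\boldsymbol x}-\mathbb E_{\mathbb P^T}Y_{\boldsymbol x})^2/\sigma^2\big)\big]\le e$;*

*(ii) $|Q(\boldsymbol x,\boldsymbol\xi)-Q(\boldsymbol y,\boldsymbol\zeta)|\le L\|(\boldsymbol x,\boldsymbol\xi)-(\boldsymbol y,\boldsymbol\zeta)\|_p$ for all $\boldsymbol y\in\mathcal X$ and all $\boldsymbol\xi,\boldsymbol\zeta$ in $\mathcal U_{\boldsymbol x}:=\{\boldsymbol\xi\in\mathcal U:Q(\boldsymbol x,\boldsymbol\xi)\le\beta^*(\boldsymbol x)+\Delta_1\}$; and*

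*(iii) $|F_{\boldsymbol x}(\beta^*(\boldsymbol x)+t)-F_{\boldsymbol x}(\beta^*(\boldsymbol x))|\ge\ell|t|$ whenever $|t|\le\Delta_2$.*

The main theorem of Jiang and Xie (theorem 4.3 in [6]) asserts that, for $\gamma\in(0,1)$,

$$\mathbb P^T\{v_W^*\le v^T+2L\theta\}\ge1-\gamma,\qquad \mathbb P^T\{v_W^*\ge v^T-L\theta\}\ge1-\gamma,\tag{1.2}$$

with the radius

$$\theta=\begin{cases}\mathcal O(1)\,N^{-1/2}\sqrt{n\log(1/\gamma)}&\text{for discrete }\mathcal X,\\[2pt] \mathcal O(1)\,N^{-1/2}\sqrt{n\log(nN)\log(1/\gamma)}&\text{for general compact }\mathcal X.\end{cases}\tag{1.3}$$

As in [6], "discrete" means $|\mathcal X|\le r^n$, and $\mathcal O(1)$ depends on $\sigma,L,\ell,\varepsilon$ and on $r$ or $R$. Both there and here, (1.3) is the order, for $\gamma$ bounded away from $1$, of an explicit radius that is defined for every $\gamma$.

The upper bound in (1.2) comes with two conventions, which [6] states inside its proofs. We adopt both. Let $\Delta:=\min\{\Delta_1,\Delta_2\}$.

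- **(C1)** The Lipschitz estimate covers the $\theta$-ball around each point of $\mathcal U_{\boldsymbol x}$. That is, $Q(\boldsymbol x,\boldsymbol\zeta)\le Q(\boldsymbol x,\boldsymbol\xi)+L\theta$ whenever $\boldsymbol\xi\in\mathcal U_{\boldsymbol x}$, $\boldsymbol\zeta\in\mathcal U$ and $\|\boldsymbol\zeta-\boldsymbol\xi\|_p\le\theta$. This reading of Part (ii) is used in Step II of the proof of theorem 4.3 in [6], and is spelled out in Step II of the proof of theorem 4.4.
- **(C2)** The sample size satisfies $N\ge\log(3/\gamma)/(\ell\Delta)^2$. The proof in [6] requires more, namely $\lambda_1\sigma/\sqrt N\le\Delta$ (Step III), where $\lambda_1\sigma\ge\sqrt{2\log(3/\gamma)}/(\ell\alpha)$ (Steps IV and V).

### 1.1 Motivating Examples.

Two examples show that the upper bound is false if either convention is dropped. In both, $\mathcal X=[0,1]$ and $\varepsilon=1/2$.

**Example 1. The Role of (C1).** Let $\mathbb P^T$ be uniform on $\mathcal U=[0,1]$. Set $Q(x,\xi)=\xi$ for irrational $\xi$ and $Q(x,\xi)=2$ for rational $\xi$. Assumption 1 holds with $\sigma=L=\ell=1$ and $\Delta_1=\Delta_2=1/4$. Yet $v^T=1/4$, while $v_W^*=2$ for every $N$ and every $\theta>0$. ⋄

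**Example 2. The Role of (C2).** Let $Q(x,\xi)=\xi$ on $\mathcal U=[1,\infty)$, with $\mathbb P^T\{\tilde\xi>t\}=1/t$. Assumption 1 and (C1) hold with $\sigma=L=\Delta_1=\Delta_2=1$ and $\ell=1/9$. The value $v^*_W$ is at least the smallest sample, which exceeds $(2\gamma)^{-1/N}$ with probability $2\gamma$ when $\gamma<1/2$. For fixed $N$ and $\gamma\to0$, this outgrows every multiple of $\sqrt{\log(1/\gamma)}$. ⋄

### 1.2 Literature Review.

The only proof of (1.2) known to us is that of [6]. After reformulating the worst-case problem, it proves two-sided concentration of the empirical quantile and converts that into an objective error by a case analysis. A second case analysis handles the discretization of $\mathcal X$. The lower bound is left to a similar argument.

Related concentration bounds for CVaR go through quantile estimates [7], confidence bands for the distribution function [14], or Wasserstein concentration [11]. The work [8] treats FCVaR uniformly over a class of bounded losses by Rademacher contraction. These results are not stated for infinite losses, and we use none of them.

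Several of our ingredients are known.

- The threshold and weight descriptions of CVaR, including fractional weights at an atom, are classical [1, 12, 13].
- Fixing the true quantile to obtain one deviation bound goes back at least to [2].
- The closest precedent for the other direction is [10], which reduces CVaR estimation to mean estimation through the weight description.
- Leaving slack in a probability level is standard for sampled chance constraints [9].
- Testing the sampled problem at one true minimizer, and covering $\mathcal X$ by a net, are standard in sample average approximation [4, 13].

### 1.3 Summary of Contributions.

We prove both halves of (1.2) by inserting deterministic choices into elementary bounds on (1.1).

- For the lower bound, we insert the true quantile of a nearby net point. This needs neither Assumption 1(iii) nor the conventions.
- For the upper bound, we insert one weight, which keeps slightly more than the best $\alpha$-fraction of the *true* distribution at one optimal decision. This weight serves every distribution in the Wasserstein ball at once, so no reformulation, quantile estimate or net is needed.

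**Organization.** Section 2 records two elementary inequalities. Section 3 proves the theorem, and Section 4 concludes.

**Notation.** We write $\mathbb E$ and $\widehat{\mathbb E}$ for expectation under $\mathbb P^T$ and $\widehat{\mathbb P}$, and $v(\boldsymbol x):=\mathbb P^T\text{-FCVaR}_\alpha[Q(\boldsymbol x,\cdot)]$. The symbol $\mathbb P^T$ also denotes the law of the whole sample. A statement holds with probability at least $1-\gamma$ if it holds on an event of at least that probability. The indicator function is $\mathbb I(\cdot)$, and $0\times\infty=0$.

## 2 Two Elementary Inequalities.

Every threshold $\beta$ in (1.1) bounds FCVaR from below. Weights bound it from above.

**Lemma 2.1.** *On any probability space with measure $\mathbb Q$, let $Z$ be bounded below, and let $w$ take values in $[0,1]$ with $\mathbb E_{\mathbb Q}w\ge\alpha$. Then*

$$\mathbb Q\text{-FCVaR}_\alpha(Z)\le\mathbb E_{\mathbb Q}[wZ]\,/\,\mathbb E_{\mathbb Q}w.$$

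*Proof.* For every $\beta$, the quantity $(Z-\beta)_-$ is at most $0$ and at most $w(Z-\beta)$. Hence

$$\beta+\frac{\mathbb E_{\mathbb Q}(Z-\beta)_-}{\alpha}\le\beta+\frac{\mathbb E_{\mathbb Q}(Z-\beta)_-}{\mathbb E_{\mathbb Q}w}\le\beta+\frac{\mathbb E_{\mathbb Q}[w(Z-\beta)]}{\mathbb E_{\mathbb Q}w}=\frac{\mathbb E_{\mathbb Q}[wZ]}{\mathbb E_{\mathbb Q}w}.\qquad\square$$

Under $\mathbb P^T$ the two bounds meet. Write $Z=Q(\boldsymbol x,\cdot)$ and $b=\beta^*(\boldsymbol x)$. Since $\mathbb P^T\{Z<b\}\le\alpha\le\mathbb P^T\{Z\le b\}$, some convex combination $w_{\boldsymbol x}$ of $\mathbb I(Z<b)$ and $\mathbb I(Z\le b)$ has mean $\alpha$. It satisfies $w_{\boldsymbol x}(Z-b)=Y_{\boldsymbol x}$. So the threshold $b$ and the weight $w_{\boldsymbol x}$ give the same value, and

$$v(\boldsymbol x)=b+\mathbb EY_{\boldsymbol x}/\alpha=\mathbb E[w_{\boldsymbol x}Z]/\alpha.\tag{2.1}$$

The only probabilistic input is the textbook tail bound for a sample mean.

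**Lemma 2.2.** *Fix a measurable function $f$ and $\tau>0$. Each of the inequalities $\widehat{\mathbb E}f\le\mathbb Ef+c\tau$ and $\widehat{\mathbb E}f\ge\mathbb Ef-c\tau$ fails with probability at most $e^{-N\tau^2}$, provided that either (a) $0\le f\le c$, or (b) $\mathbb E\exp((f-\mathbb Ef)^2/\sigma^2)\le e$ and $c=2\sigma$.*

*Proof.* In case (a), Hoeffding's inequality [5] gives the smaller bound $e^{-2N\tau^2}$. In case (b), let $D=(f-\mathbb Ef)/\sigma$. Then $\mathbb Ee^{\lambda D}\le e^{\lambda^2}$ for all real $\lambda$. This follows from Jensen's inequality, after using $e^t\le t+e^{t^2}$ if $|\lambda|\le1$, and $\lambda D\le(\lambda^2+D^2)/2$ otherwise. Now apply Markov's inequality to $\exp(\pm\tau N\widehat{\mathbb E}D)$. □

## 3 Confidence Bounds: Fixed Thresholds and One Fixed Weight Suffice.

Let $S\subseteq\mathcal X$ be a finite $\nu$-net, meaning that every point of $\mathcal X$ is within $\ell_p$-distance $\nu\ge0$ of $S$. Define

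$$K:=\Delta+\frac{\sigma}{\alpha}\sqrt{\log\frac e\varepsilon},\qquad \eta_1:=\frac{2(\sigma+K)}{\alpha}\sqrt{\frac{\log(3/\gamma)}N},\qquad \eta_2:=\frac{2\sigma}{\alpha}\sqrt{\frac{\log(|S|/\gamma)}N}+L\nu .$$

**Theorem 3.1.** (Confidence Bounds) *Let Assumption 1 hold, and let $\gamma\in(0,1)$ and $\theta\ge0$.*

*(i) Under (C1) and (C2), $v_W^*\le v^T+L\theta+\eta_1$ with probability at least $1-\gamma$.*

*(ii) For every $N$, $v_W^*\ge v^T-\eta_2$ with probability at least $1-\gamma$.*

*In particular, under the conventions, (1.2) holds whenever $L\theta\ge\max\{\eta_1,\eta_2\}$, and a radius of the form (1.3) suffices.*

*Proof.* We treat the lower bound, the upper bound and the radius in turn.

**Step I. The lower bound.** Let $\boldsymbol x,\boldsymbol y\in\mathcal X$ and $d=L\|\boldsymbol x-\boldsymbol y\|_p$. By Assumption 1(ii), $Q(\boldsymbol y,\cdot)\le Q(\boldsymbol x,\cdot)+d$ on the set $\{Q(\boldsymbol x,\cdot)\le\beta^*(\boldsymbol x)\}$. This set has $\mathbb P^T$-probability at least $\alpha$, so $\beta^*(\boldsymbol y)\le\beta^*(\boldsymbol x)+d$. Using the first inequality on the set and the second off it, we get

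$$\min\{Q(\boldsymbol y,\cdot),\beta^*(\boldsymbol y)\}\le Q(\boldsymbol x,\cdot)+d\quad\text{on all of }\mathcal U.$$

Since $Y_{\boldsymbol y}\le 0$, it follows that $Y_{\boldsymbol y}\le(Q(\boldsymbol x,\cdot)-\beta)_-$ for $\beta=\beta^*(\boldsymbol y)-d$. Insert this threshold in (1.1) and use (2.1). For every distribution $\mathbb P$ on $\mathcal U$,

$$\mathbb P\text{-FCVaR}_\alpha[Q(\boldsymbol x,\cdot)]\ \ge\ v(\boldsymbol y)+\frac{\mathbb E_{\mathbb P}Y_{\boldsymbol y}-\mathbb EY_{\boldsymbol y}}{\alpha}-L\|\boldsymbol x-\boldsymbol y\|_p.\tag{3.1}$$

By Lemma 2.2 and a union bound, with probability at least $1-\gamma$,

$$\widehat{\mathbb E}Y_{\boldsymbol y}-\mathbb EY_{\boldsymbol y}\ge-2\sigma\sqrt{\log(|S|/\gamma)/N}\quad\text{for all }\boldsymbol y\in S.$$

On this event, apply (3.1) to each $\boldsymbol x$, with $\mathbb P=\widehat{\mathbb P}$ and $\boldsymbol y$ a nearest point of $S$. The right-hand side is at least $v^T-\eta_2$. Since $\widehat{\mathbb P}\in\mathcal P_\infty^W$, Part (ii) follows.

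**Step II. The upper bound.** Taking $\mathbb P=\mathbb P^T$ in (3.1) shows that $v(\cdot)$ is Lipschitz, so it has a minimizer $\boldsymbol x$. Write $Z=Q(\boldsymbol x,\cdot)$, $b=\beta^*(\boldsymbol x)$, $Y=Y_{\boldsymbol x}$ and $\tau=\sqrt{\log(3/\gamma)/N}$.

The nonpositive variable $Y$ vanishes with probability at least $\varepsilon$, so Assumption 1(i) forces $\varepsilon\exp((\mathbb EY)^2/\sigma^2)\le e$. By (2.1), this means

$$0\le b-v^T\le K-\Delta.\tag{3.2}$$

Assumption 1(iii) and (C2) give $\mathbb P^T\{Z\le b+\Delta\}\ge\alpha+\ell\Delta\ge\alpha+\tau$. Hence some convex combination $w$ of $w_{\boldsymbol x}$ and $\mathbb I(Z\le b+\Delta)$ satisfies

$$w_{\boldsymbol x}\le w\le\mathbb I(Z\le b+\Delta),\qquad\mathbb Ew=\alpha+\tau.$$

Because $w=1$ on $\{Z<b\}$, we can write

$$w\,(Z-v^T)=Y+h,\qquad h:=w\,(\max\{Z,b\}-v^T),$$

and $0\le h\le K$ by (3.2). Moreover, (2.1) and (3.2) give

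$$\mathbb E[Y+h]=\mathbb E[(w-w_{\boldsymbol x})(Z-v^T)]\le K\tau.$$

The functions $w$, $Y$ and $h$ do not depend on the sample. By Lemma 2.2, with probability at least $1-\gamma$,

$$\widehat{\mathbb E}w\ge\alpha,\qquad\widehat{\mathbb E}Y\le\mathbb EY+2\sigma\tau,\qquad\widehat{\mathbb E}h\le\mathbb Eh+K\tau.$$

Fix such a sample and any $\mathbb P\in\mathcal P^W_\infty$. Let $\mathbb Q$ couple $\tilde{\boldsymbol\xi}\sim\widehat{\mathbb P}$ with $\tilde{\boldsymbol\zeta}\sim\mathbb P$ within distance $\theta$. Apply Lemma 2.1 to the cost $Q(\boldsymbol x,\tilde{\boldsymbol\zeta})$ with the weight $w(\tilde{\boldsymbol\xi})$. Since $w$ vanishes outside $\mathcal U_{\boldsymbol x}$, (C1) yields

$$\mathbb P\text{-FCVaR}_\alpha[Q(\boldsymbol x,\cdot)]\le\frac{\mathbb E_{\mathbb Q}[w(\tilde{\boldsymbol\xi})\,Q(\boldsymbol x,\tilde{\boldsymbol\zeta})]}{\widehat{\mathbb E}w}\le v^T+L\theta+\frac{\widehat{\mathbb E}[Y+h]}{\widehat{\mathbb E}w}\le v^T+L\theta+\frac{2(\sigma+K)\tau}{\alpha}.$$

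Taking the supremum over $\mathbb P$ proves Part (i).

**Step III. The radius.** Assumption 1(iii) forces $\Delta\le1/\ell$. So $K=\mathcal O(1)$, and (C2) implies $N\ge2$.

For discrete $\mathcal X$, take $S=\mathcal X$ and $\nu=0$, so that $\log|S|\le n\log r$.

For general $\mathcal X$, cut $[-R,R]^n$ into $k^n$ equal cubes with $k=\lceil2LRnN/\sigma\rceil$, and pick one point of $\mathcal X$ from each cube that meets it. This is a net with $\nu=2Rn/k$, so $L\nu\le\sigma/N$ and $\log|S|\le n\log k=\mathcal O(1)\,n\log(nN)$.

In each case, $\max\{\eta_1,\eta_2\}/L$ is at most a radius of the form (1.3). □

Three consequences of the argument are worth recording.

(i) The error $\eta_1$ involves neither $n$ nor $\log N$. The size of $\mathcal X$ affects only the lower bound.

(ii) Assumption 1(iii) can be replaced by a margin at a single minimizer $\boldsymbol x$. Suppose $F_{\boldsymbol x}(\beta^*(\boldsymbol x)+\Delta)\ge\alpha+\kappa$ for some $\Delta\in(0,\Delta_1]$ and $\kappa>0$. Then Step II applies unchanged for $N\ge\log(3/\gamma)/\kappa^2$. This admits finitely supported true distributions, which Assumption 1(iii) excludes.

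(iii) Convention (C1) is automatic for continuous recourse. Suppose $\mathcal U$ is convex, $Q(\boldsymbol x,\cdot)$ is continuous, and $L\theta<\Delta_1/2$. By Assumption 1(ii), a segment of length at most $\theta$ that starts where $Q(\boldsymbol x,\cdot)\le\beta^*(\boldsymbol x)+\Delta_1/2$ contains no point at the level $\beta^*(\boldsymbol x)+\Delta_1$. It therefore stays in $\mathcal U_{\boldsymbol x}$, and (C1) holds with $\Delta_1/2$ in place of $\Delta_1$.

## 4 Conclusion.

The confidence bounds of [6] follow from tail bounds for sample means of fixed functions: one function per net point for the lower bound, and three functions for the upper bound. A slack of order $N^{-1/2}$ in the mass of a fixed weight replaces the analysis of empirical quantiles.
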